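# Differencing point-process time series: a sharp threshold on the counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differencing is usually considered unavailable for time series of point processes. We show that this depends on the counts, and we locate the boundary. Consider $n$ conditionally Poisson patterns whose expected counts are at least $m$. If $m$ exceeds $(\log n)/\pi^2$ by any fixed factor, each count can be randomized so that the whole series becomes, up to a vanishing total variation error, the series of log expected counts plus Gaussian white noise of variance $O(1/m)$. If $m$ falls short by any fixed factor, no transformation of the data can produce these logarithms, or their differences, unless the noise grows like a power of $n$. For spline log-intensities, order $\log n$ points per pattern suffice to produce the entire curves plus Gaussian noise. For arbitrary continuous latent curves, a linear program makes trend and seasonality exactly additive. No condition is imposed on the serial dependence.

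## 1 Introduction

Daily records of bicycle check-outs or of crime locations form time series $X_1,\dots,X_n$ in which each observation is a finite set of points. Like numerical series, they usually have trend and seasonal components that must be dealt with before their dependence can be studied. For numerical series the standard remedy is to take logarithms and then differences, which requires no estimation of those components.

Gervini and Kopischke (2026) model such data as log-Gaussian Cox processes and estimate trend and seasonality by a Poisson working likelihood. They give two reasons why new methods are needed. Point patterns have no meaningful difference, and functional time series methods cannot be used when the counts are too low for each intensity to be smoothed. They also forgo maximum likelihood, which would require a model for the latent autocovariances. Their normal limit is proved for independent latent curves and, in the revised version of their paper, for finitely dependent ones.

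Here we ask how many points per day are needed for these obstacles to disappear. We look for a possibly randomized transformation whose output has the joint law of the log-intensities plus a noise that is free of trend and seasonality. The output can then be differenced. If the noise is Gaussian, the output is an ordinary Gaussian time series.

For the daily levels the answer is $(\log n)/\pi^2$, and the transition is abrupt. Above this value the noise can be made Gaussian, white and vanishing. Below it, the noise must be polynomially large, whatever its law and even if the transformation uses the whole series at once. One might have expected the threshold to be $\log n$, where empty days stop occurring. In fact the logarithm can be taken when more than $n^{0.89}$ days are empty. We also give versions for curves, and we find the corresponding sharp threshold for the log-Gaussian model.

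Gaussian approximation of counts goes back at least to Anscombe (1948). In the sense of Le Cam (1964), a Poisson count with mean at least $m$ is within $O(m^{-1/2})$ of a Gaussian observation (Carter, 2002; Brown et al., 2004; Ouimet, 2021). For $n$ counts such bounds require $m$ to be a power of $n$, and they refer to the square-root scale, on which a multiplicative trend is not additive. The equivalence theorems of Grama and Nussbaum (1998) and Brown et al. (2004) allow low counts, but they pool neighbouring observations under smoothness assumptions, which a latent process varying from day to day does not satisfy. Closest in aim is Lou et al. (2024), who use signed kernels to obtain exponentially accurate reductions from Laplace, Erlang and uniform location models. Our problem is to create a location model out of Poisson data, and to determine when this is impossible.

Several of our tools have precedents. Extrapolation of Poisson expectations underlies the estimation of unseen species, through Chebyshev polynomials (Wu and Yang, 2019) and through Bessel and Laguerre functions (Orlitsky et al., 2016). Polyanskiy and Wu (2019) combine duality with complex analysis to prove lower bounds, and Teh and Polyanskiy (2023) compare Poisson and Gaussian mixtures by analytic continuation. Our extremal function is a product of windows of the type introduced by Dolph (1946). Our linear program is the one that arises as a limit in extremal quantile regression (Chernozhukov, 2005), and its exact distribution is obtained in the manner of Møller and Zuyev (1996).

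Section 2 collects background, Section 3 states the problem, and Section 4 describes the transformations. The main results are in Section 5, and Section 6 applies them to inference. All remaining proofs are in the Supplementary Material, which follows the references.

## 2 Background on point processes and their transformations

Let $R\subset\mathbb R^D$ be a closed box, rescaled to have volume one. We write $X\sim\mathcal P(\Lambda)$ for a Poisson process with intensity function $\Lambda$. We use the marking, mapping and thinning theorems, and the multivariate Mecke formula (Last and Penrose, 2017, chs. 4–5): for $\Pi\sim\mathcal P(\Lambda)$ and $F\ge0$,
$$
E\sum_{x\subset\Pi,\ \#x=j}F(x,\Pi\setminus x)=\frac1{j!}\int E\,F(\{x_1,\dots,x_j\},\Pi)\prod_{i=1}^j\Lambda(x_i)\,dx_i .
$$
The symbol $E_\lambda g(N)$ denotes expectation when $N$ is a Poisson count with mean $\lambda$.

A *transformation* is a Markov kernel, that is, a function of the data and of independent random numbers that does not involve unknown quantities. It is *day-by-day* if one kernel is applied independently to each $X_t$.

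We write $d_{TV}$ for total variation distance and $d_H(f,g)=\|\sqrt f-\sqrt g\|_2$ for Hellinger distance. Neither increases under a transformation. Moreover $d_H^2/2\le d_{TV}\le d_H$, and both $d_{TV}$ and $d_H^2$ are subadditive over products.

## 3 Trend and seasonality models and the differencing problem

Let $\boldsymbol\beta(u)$ be a vector of $p$ linearly independent Lipschitz functions on $R$ whose span $\mathcal B$ contains the constants, for example a B-spline basis. We identify $f=\mathbf f^T\boldsymbol\beta\in\mathcal B$ with its coefficient vector $\mathbf f$. The latent intensities are
$$
\log\Lambda_t(u)=\mu_t(u)+Y_t(u),\qquad \mu_t\in\mathcal B. \tag{1}
$$
In the model of Gervini and Kopischke (2026), the $Y_t$s are stationary Gaussian processes and
$$
\mu_t(u)=\mu(u)+c(t)+s_{j(t)}(u), \tag{2}
$$
where $c$ is the trend and $s_1,\dots,s_d$ are the seasonal components. We allow any sequence $\mu_t$. Let $M_t=\#X_t$ and $\lambda_t=\int_R\Lambda_t$.

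Let $B$ be the backshift operator, and fix a filter $a(B)=1+a_1B+\dots+a_\ell B^\ell$. Examples are $1$, $1-B$ and $(1-B)^q(1-B^d)$. The last one annihilates (2) when $c$ is a polynomial of degree at most $q$. The differencing problem for the levels is to transform the data into a series with the law of
$$
a(B)\log\lambda_t+\varepsilon_t,\qquad t=\ell+1,\dots,n, \tag{3}
$$
where the law of the vector $(\varepsilon_t)$ does not depend on the $\lambda_t$s. The problem for curves has $\log\Lambda_t$ in place of $\log\lambda_t$. A solution for $a(B)=1$ gives a solution for every filter.

## 4 Logarithms of a point pattern

Attach independent uniform marks $s_i\in(0,1)$ to the points $u_i$ of $X\sim\mathcal P(\Lambda)$. The marked pattern is the part with $s<1$ of a Poisson process on $R\times(0,\infty)$ with intensity $\Lambda(u)\,du\,ds$. Multiplying $\Lambda$ by $e^{f}$ has the same effect on this larger process as subtracting $f(u_i)$ from each $\log s_i$. Multiplicative effects have thus become shifts.

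For the level $\lambda=\int\Lambda$, let $S$ be the $r$th smallest mark, with $S=1$ if there are fewer than $r$ points. Then
$$
S\overset{D}{=}\min(\Gamma_r/\lambda,1), \tag{4}
$$
where $\Gamma_r$ is a standard gamma variable with shape $r$. Hence $-\log S$ is exactly $\log\lambda-\log\Gamma_r$ unless the pattern has fewer than $r$ points. At $\lambda=m$ this exception has probability at least $e^{-m}$. We will cancel most of its effect by a signed correction to the kernel, and restore positivity by adding a little Gaussian noise. This reduces the error to about $e^{-\pi^2m/2}$.

For curves, fix $k\ge1$ and let $\hat f$ minimize
$$
\rho_k(f)=\sum_i\{f(u_i)-\log s_i\}_+-k\int_R f,\qquad f\in\mathcal B. \tag{5}
$$
This is a linear program. Among the minimizers we take the one with the lexicographically smallest coefficient vector, and we define
$$
Z=\log k-\hat f, \tag{6}
$$
with $Z=0$ if $\hat f$ does not exist. The difference of two point patterns is then defined as the difference of their curves $Z$.

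## 5 Asymptotics

We use the following assumptions. A1 is in force throughout.

- **A1** Given the $\Lambda_t$s, the $X_t$s are independent and $X_t\sim\mathcal P(\Lambda_t)$.
- **A2** Model (1) holds and the $Y_t$s have continuous paths.
- **A3** $Y_t\in\mathcal B$ for all $t$.
- **A4** The $Y_t$s are jointly Gaussian, centered and stationary in $t$, with $\sigma^2=\max_u\operatorname{var}Y_t(u)>0$.

Theorems 1, 2 and 5 are stated for nonrandom intensities. By conditioning, Theorems 1 and 5 also hold for random intensities with any dependence, jointly with those intensities. One only adds to the error the probability that the lower bound $m$ is violated.

**Theorem 1.** *For every $\alpha\in(0,1)$ there is a constant $C$ such that, for all large $m$, there is a day-by-day transformation $M_t\mapsto Z_t$ satisfying*
$$
d_{TV}\Big\{\operatorname{law}(Z_1,\dots,Z_n),\ \bigotimes_{t=1}^nN(\log\lambda_t,\,C/m)\Big\}\le\sqrt n\,\exp\Big\{-(1-\alpha)\frac{\pi^2m}{2}\Big\}
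$$
*for all $n$ and all $\lambda_1,\dots,\lambda_n\ge m$. In particular, if $\liminf m/\log n>1/\pi^2$, the error tends to zero for small enough $\alpha$.*

The order of the noise variance is optimal. Poisson laws with means $m$ and $me^h$ are $O(h\sqrt m)$ apart for small $h$, so a variance $o(1/m)$ is impossible. Applied to the counts in $J$ cells of $R$, with $nJ$ in place of $n$, the theorem also yields the logarithms of all the cell integrals of an arbitrary $\Lambda_t$.

The next result shows that the constant $1/\pi^2$ cannot be improved. Take $\Lambda_t=\lambda_t\Lambda$ for a known probability density $\Lambda$. This is the trend-only model with $Y_t=0$ and an unrestricted trend.

**Theorem 2.** *Fix a filter $a(B)$ and $\alpha\in(0,1)$, and let $0<m\le(1-\alpha)(\log n)/\pi^2$. Let $(W_t)_{t=\ell+1}^n$ be any transformation of $(X_1,\dots,X_n)$, and let $(\varepsilon_t)_{t=\ell+1}^n$ be any random vector. Let $\Delta_n$ be the supremum, over $\lambda_1,\dots,\lambda_n\ge m$, of the total variation distance between the laws of $(W_t)$ and of (3). Then there is $c=c(\alpha)>0$ such that*
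$$
\frac1{n-\ell}\sum_{t=\ell+1}^nP(|\varepsilon_t|\le n^{c})\le\Delta_n+o(1),
$$
*uniformly over the transformation and the noise law.*

Thus $\Delta_n\to1$ if the $\varepsilon_t$s are uniformly tight, and $\Delta_n\to0$ forces the noise to exceed $n^c$ on almost all days. The obstruction is not tied to the additive form (3). It affects any notion of difference that cancels a common level.

**Corollary 3.** *For every $\alpha>0$ there is $c>0$ such that the following holds for large $m$. Consider a transformation of finitely many independent Poisson patterns, with values in any measurable space. Let $Q_s$ be its law under the intensities $s\Lambda_0,\dots,s\Lambda_\ell$, where $0<\sum_j\int\Lambda_j\le m$. If*
$$
\sup_{s\ge1}d_{TV}(Q_s,Q_1)\le\exp\{-(1+\alpha)\pi^2m/2\},
$$
*then $d_{TV}(Q_1,Q_0)\le e^{-cm}$.*

Here $Q_0$ is the law obtained from empty patterns, so such a difference retains essentially no information.

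We now turn to curves. The first result needs neither Gaussianity nor A3.

**Theorem 4.** *Assume A2, and compute $Z_t$ from $X_t$ by (6). On an extension of the probability space there are random elements $\varepsilon_t\in\mathcal B$ with the following properties.*

*(i) Given the $Y_t$s, the $\varepsilon_t$s are independent, and the law of $\varepsilon_t$ depends only on $Y_t$ and $k$.*

*(ii) There is a constant $C$, depending only on $\mathcal B$, such that for any $b\ge0$ with $\min_{t,u}e^{\mu_t(u)}\ge Ck(1+b)^De^b$,*
$$
P(Z_t=\mu_t+\varepsilon_t\text{ for all }t\le n)\ge1-P\big(\max_{t\le n}\|Y_t\|_\infty>b\big)-Cn(1+b)^De^{-k}.
$$

*(iii) As $k\to\infty$, $\varepsilon_t$ converges in probability to the minimizer over $g\in\mathcal B$ of $\int_R(e^{Y_t-g}+g)$. Under A3 this minimizer is $Y_t$.*

If the $Y_t$s are stationary then so are the $\varepsilon_t$s, with a law that does not involve the $\mu_t$s. On the event in (ii), differencing therefore removes a polynomial trend and the seasonal components exactly. Under A3 the noise can also be made Gaussian.

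**Theorem 5.** *There are $c,C>0$, depending only on $\boldsymbol\beta$, such that for all large $m$ there is a day-by-day transformation $X_t\mapsto\mathbf Z_t\in\mathbb R^p$ with*
$$
d_{TV}\Big\{\operatorname{law}(\mathbf Z_1,\dots,\mathbf Z_n),\ \bigotimes_{t=1}^nN\big(\mathbf a_t,\tfrac Cm\mathbf I_p\big)\Big\}\le ne^{-cm}
$$
*whenever $\Lambda_t(u)=\exp\{\mathbf a_t^T\boldsymbol\beta(u)\}\ge m$ for all $t$ and $u$.*

A constant multiple of $\log n$ is therefore enough for curves. By Theorem 2 this order is necessary. We do not determine the best constant for a general basis.

In the log-Gaussian model it is the quietest day that must clear these thresholds. This gives a sharp condition on the typical intensity.

**Theorem 6.** *Assume A2 and A4. Let $m_n=\min_{t\le n,\,u}e^{\mu_t(u)}$, where the $\mu_t$s may depend on $n$, and let $\alpha\in(0,1)$.*

*(i) Suppose $\log m_n\ge(1+\alpha)\sigma\sqrt{2\log n}$. With $k=2\log n$, the probability in Theorem 4(ii) tends to one. If A3 also holds, the output of Theorem 5 with $m=(\log n)^2$ is within $o(1)$ in total variation of the Gaussian series $\mathbf a_t+\mathbf e_t$. Here $\mathbf a_t$ is the coefficient vector of $\log\Lambda_t$, and the $\mathbf e_t$s are independent $N(\mathbf 0,C\mathbf I_p/m)$ vectors, independent of the $Y_t$s.*

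*(ii) Suppose $\mu=(1-\alpha)\sigma\sqrt{2\log n}$, and let the $Y_t$s be independent and constant in $u$. For any $\tau_n\to0$, no day-by-day transformation has output within $o(1)$ in total variation of $\bigotimes_tN(\mu_t,\sigma^2+\tau_n^2)$ both when $\mu_t\equiv\mu$ and when $\mu_t\equiv\mu+1$.*

The intensity required in (i) grows more slowly than every power of $n$. The transformations do not use the autocovariances, which need not even tend to zero.

## 6 An application: Gaussian methods for point-process time series

Consider any family of models satisfying A1–A3 and any decision problem with loss in $[0,1]$. Let $r_n$ be the minimax risk based on $X_1,\dots,X_n$. Let $r_n^G(\tau^2)$ be the minimax risk based on the $\mathbf a_t$s observed with independent $N(\mathbf 0,\tau^2\mathbf I_p)$ errors.

**Corollary 7.** *If $m/\log n\to\infty$ and $P\{\min_{t,u}\Lambda_t(u)<m\}\to0$ uniformly over the family, then*
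$$
r_n^G(0)\le r_n\le r_n^G(C/m)+o(1).
$$

The first inequality holds because the $X_t$s can be simulated from the $\mathbf a_t$s. The second follows by applying any Gaussian procedure to the output of Theorem 5.

For example, in the setting of Theorem 6(i) with A3, estimate the coefficients of (2) by least squares from the $\mathbf Z_t$s. The estimator is within $o(1)$ in total variation of an unbiased Normal vector, whatever the autocovariances.

Suppose also that the covariance matrix of $(\mathbf a_1,\dots,\mathbf a_n)$ has eigenvalues at least $s_0>0$. The added noise then inflates the covariance of every linear estimator by a factor of at most $1+C/(ms_0)$. Ordinary and generalized least squares are therefore asymptotically as accurate as they would be if the latent curves were observed.

These are asymptotic statements, and our constants are large, especially near the threshold. When the counts stay bounded, Theorem 2 supports the decision of Gervini and Kopischke (2026) to estimate the trend instead of differencing it away.

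## Supplementary Material

Symbols introduced within a proof are local to it. Lemmas 8 and 9 identify the exponent $\pi^2/2$ from the two sides.

### S1 Small Poisson expectations are small everywhere

**Lemma 8.** *For every $\alpha>0$ there is $c>0$ such that the following holds for large $m$, with $L=(1+\alpha)\pi^2m/2$. Let $g$ be complex-valued with $|g|\le1$, and let $h(\lambda)=E_\lambda g(N)$. If $|h|\le e^{-L}$ on $[m,\infty)$, then $|h|\le e^{-cm}$ on $[0,\infty)$.*

*Proof.* For $\lambda_0\ge0$ we have $h(\lambda_0+\lambda)=E_\lambda\tilde g(N)$ with $\tilde g(k)=E_{\lambda_0}g(k+N)$, and this function satisfies the same hypotheses. It is therefore enough to bound $h(0)$.

The function $h$ is entire, with $|h(\lambda)|\le e^{|\lambda|-\operatorname{Re}\lambda}$, and $|h'|\le2$ on $[0,\infty)$. Put $H(z)=h(z^2)e^{-z^2/m}$ and $b=2+1/m$. Then $|H(x+iy)|\le e^{by^2-x^2/m}$. Moving the line of integration to $y=-\xi/(2b)$ gives
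$$
\Big|\int_{\mathbb R}H(x)e^{-i\xi x}dx\Big|\le\sqrt{\pi m}\,e^{-\xi^2/(4b)},\qquad\xi\in\mathbb R.
$$
The range $|x|\ge\sqrt m$ contributes at most $\sqrt{\pi m}\,e^{-L}$. Since $L/m$ is constant, the entire function $F(\zeta)=\int_{-\sqrt m}^{\sqrt m}H(x)e^{-i\zeta x}dx$ satisfies
$$
|F(\xi)|\le C\sqrt m\,e^{-\Omega(\xi)},\qquad\Omega(\xi)=\min(\xi^2/8,L),\quad \xi\in\mathbb R.
$$

The function $e^{i\sqrt m\zeta}F(\zeta)$ is bounded in the upper half-plane, so its log-modulus is at most the Poisson integral of its boundary values. Thus, for $y>0$,
$$
\log|F(\xi+iy)|\le\log(C\sqrt m)+y\sqrt m-\frac1\pi\int\frac{y\,\Omega(v)}{(v-\xi)^2+y^2}\,dv .
$$
The last integral is smallest at $\xi=0$, because $L-\Omega$ and the Poisson kernel are symmetric and unimodal. For $y=\theta\sqrt{8L}$ and $\xi=0$, the subtracted term equals
$$
y\sqrt{(1+\alpha)m}\cdot\frac14\int\frac{\min(v^2,1)}{v^2+\theta^2}\,dv .
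$$
This integral tends to $4$ as $\theta\to0$. Fixing $\theta$ small, we obtain $\sup_\xi|F(\xi+iy)|\le w^2$, where $w=e^{-c_1m}$ for some $c_1>0$.

Now $F(\cdot+iy)$ is the Fourier transform of $H(x)e^{yx}1\{|x|\le\sqrt m\}$. The triangular density on $[-w,w]$ has a nonnegative Fourier transform with integral $2\pi/w$. By Parseval's identity, the average of $H(x)e^{yx}$ under this density has modulus at most $w$. The derivative of $H(x)e^{yx}$ on $[-w,w]$ is $O(\sqrt m)$. Hence $|h(0)|=|H(0)|=O(\sqrt m\,w)$. ∎

### S2 The exponent is attained

**Lemma 9.** *For every $\alpha\in(0,1)$ there is $c>0$ such that the following holds for large $m$, with $L=(1-\alpha)\pi^2m/2$. There are real numbers $g_s(k)$, measurable in $s\ge1$, such that*
$$
\sup_k|g_s(k)|\le e^{-cm},\qquad\sup_{\lambda\ge m}|E_\lambda g_s(N)-e^{-s\lambda}|\le e^{-L}.
$$

*Proof. Step 1: an entire function.* For $0\le z<1$ and $v\ge0$ let
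$$
\omega(z,v)=\sqrt{1-z^2}-\sqrt{(1-z^2-v)_+}.
$$
The area of a quarter disc gives $\int_0^1\omega(z,v)\,dz=(\pi/4)\min(v,1)$. The ratio $\omega(z,v)/\min(v,1)$ lies between $0$ and $(1-z^2)^{-1/2}$, extends continuously to $[0,1)\times[0,1]$, and does not depend on $v$ for $v\ge1$. By uniform continuity on compact sets, there is an integer $J=J(\alpha)$ such that, with $z_j=j/J$,
$$
\frac1J\sum_{j=0}^{J-1}\omega(z_j,v)\ge\Big(1-\frac\alpha4\Big)\frac\pi4\min(v,1)\qquad\text{for all }v\ge0.
$$
Put $A=4L/\{\pi J(1-\alpha/4)\}$ and $b=\alpha\sqrt m/8$. Define the entire function
$$
\Phi(x)=\Big(\frac{\sin b\sqrt x}{b\sqrt x}\Big)^4\ \prod_{j=0}^{J-1}\frac{\cosh\big(A\sqrt{1-z_j^2-x/(2L)}\big)}{\cosh\big(A\sqrt{1-z_j^2}\big)} .
$$
For $x\ge0$, the $j$th ratio has modulus at most $2\exp\{-A\omega(z_j,x/(2L))\}$. For complex $x$ it has modulus at most $2\exp\{A\sqrt{|x|/(2L)}\}$, and
$$
\frac{AJ}{\sqrt{2L}}=\frac{2\sqrt{(1-\alpha)m}}{1-\alpha/4}\le2\sqrt m\,(1-\alpha/4)=2\sqrt m-4b .
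$$
Therefore, for large $m$,
$$
|\Phi(x)|\le2^Je^{-\min(x/2,L)}\min(1,x^{-2})\quad(x\ge0),\qquad|\Phi(x)|\le2^Je^{2\sqrt{m|x|}}\quad(x\in\mathbb C). \tag{7}
$$

The zeros $x_i$ of $\Phi$ are positive and $\Phi(0)=1$. Hadamard's factorization theorem (Boas, 1954, ch. 2) gives $\Phi(x)=\prod_i(1-x/x_i)$ with $\sum_i1/x_i<\infty$. Let $T$ be a sum of independent exponential variables with rates $x_i$. Then $Ee^{xT}=1/\Phi(x)$ for $\operatorname{Re}x\le0$. Since $\Phi(-b^2)\ge(\sinh b^2/b^2)^4\ge e^{3b^2}$,
$$
P(T\le1)\le e^{b^2}/\Phi(-b^2)\le e^{-2b^2}. \tag{8}
$$

*Step 2: a vanishing transform.* Put $y=1/s\le1$ and define the entire functions
$$
Q(x)=\Phi(x)E\big[e^{x(T-y)};T\le y\big],\qquad I(x)=e^{-xy}-Q(x).
$$
If $\operatorname{Re}x\ge0$, then $|Q(x)|\le|\Phi(x)|P(T\le1)$. If $\operatorname{Re}x\le0$, then $I(x)=\Phi(x)E[e^{x(T-y)};T>y]$. Hence $|I|\le1+|\Phi|$ on $\mathbb C$.

By (7), for each real $\xi_2$ the function $\xi_1\mapsto I(\xi_1^2+\xi_2^2)$ is entire of exponential type at most $2\sqrt m$, and it is bounded and integrable on the real line. By the Paley–Wiener theorem (Boas, 1954, ch. 6), its Fourier transform vanishes at $2\sqrt\lambda$ for all $\lambda\ge m$. Integrating over $\xi_2$ and passing to polar coordinates gives
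$$
\int_0^\infty I(x)J_0(2\sqrt{\lambda x})\,dx=0,\qquad\lambda\ge m,
$$
where $J_0$ is the Bessel function. Since $y\int_0^\infty e^{-xy}J_0(2\sqrt{\lambda x})\,dx=e^{-s\lambda}$, it follows that
$$
e^{-s\lambda}=y\int_0^\infty Q(x)J_0(2\sqrt{\lambda x})\,dx,\qquad\lambda\ge m. \tag{9}
$$

*Step 3: the coefficients.* For $x\ge0$ the Laguerre polynomials satisfy $E_\lambda\mathrm{Lag}_N(x)=J_0(2\sqrt{\lambda x})$ and $|\mathrm{Lag}_k(x)|\le e^{x/2}$ (Szegő, 1975, (5.1.16) and (7.21.3)). Set
$$
g_s(k)=y\int_0^{2L}Q(x)\,\mathrm{Lag}_k(x)\,dx .
$$
By (7) and (8), $|g_s(k)|\le2^{J+1}e^{-2b^2}$. The approximation error is the part of (9) over $x>2L$. As $|J_0|\le1$, this is at most $2^{J+1}e^{-2b^2}e^{-L}$. ∎

### S3 Completing a noise to a Gaussian

**Lemma 10.** *Given $p$ and $\delta,A>0$, there is $C$ such that the following holds for large $k$. Let $\varepsilon$ be a random vector in $\mathbb R^p$ with $Ee^{w^T\varepsilon}=e^{G(w)}$ for complex $|w|<\delta k$, where $G$ is analytic and $\|\nabla^2G\|\le A/k$ on that ball. Then there is an independent random vector $\varepsilon'$ such that*
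$$
d_{TV}\{\operatorname{law}(\varepsilon+\varepsilon'),\,N(\mathbf 0,C\mathbf I_p/k)\}\le e^{-Ak}.
$$

*Proof.* After centering, we may assume $G(0)=0$ and $\nabla G(0)=0$. Take $C\ge10pA$ and put
$$
\gamma=\frac AC,\qquad\tau^2=\frac Ck,\qquad h=\frac{\delta k}{2\sqrt p},\qquad x_0=\frac{\tau^2h}8,\qquad K=\tau^2h^2=\frac{C\delta^2k}{4p}.
$$
Note that $x_0$ does not depend on $k$ and that $\|\nabla^2G\|\le\gamma\tau^2$. With $H(w)=\tau^2w^Tw/2-G(w)$, define the real function
$$
q(x)=(2\pi)^{-p}\int_{[-h,h]^p}\exp\{H(i\xi)-i\xi^Tx\}\,d\xi .
$$
Since $\operatorname{Re}H(i\xi)\le0$, we have $|q|\le h^p$.

For real $w$ with $|w|\le h/4$, shift the contour from $i\xi$ to $w+i\xi$, one coordinate at a time. This produces $2p$ boundary integrals over points $w'+i\xi$ with $|\xi|\ge h$, where each $w'_j$ lies between $0$ and $w_j$. At such points
$$
\operatorname{Re}H\le\tfrac12\tau^2\{(1+\gamma)|w'|^2-(1-\gamma)|\xi|^2\}\le-0.4K .
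$$
If $|x|\le x_0$, or if $w$ is a positive multiple of $x$, then $-w'^Tx\le K/32$. In both cases the boundary integrals are at most $k^{O(1)}e^{-K/3}$.

Suppose $|x|\le x_0$. The map $w\mapsto\{x+\nabla G(w)\}/\tau^2$ is a contraction of the real ball $|w|\le h/4$. At its fixed point $\nabla H(w)=x$, and the shifted integral is
$$
(2\pi)^{-p}e^{H(w)-w^Tx}\int_{[-h,h]^p}e^{-\tau^2|\xi|^2/2+r(\xi)}d\xi,\qquad|r(\xi)|\le\gamma\tau^2|\xi|^2/2 .
$$
Here $H(w)-w^Tx\ge-K/32$. Using $|e^r-1|\le e^{|r|}-1$, the last integral has real part at least
$$
(2\pi/\tau^2)^{p/2}\{2-(1-\gamma)^{-p/2}-o(1)\}\ge1 .
$$
This term dominates the boundary integrals, so $q(x)>0$.

Suppose $|x|>x_0$, and take $w=hx/(8|x|)$. Then $\operatorname{Re}H(w+i\xi)-w^Tx\le H(w)-w^Tx\le-K/150$. Hence $|q(x)|\le k^{O(1)}e^{-K/150}$.

Let $q_0(x)=q(x)1\{|x|\le x_0\}\ge0$, and let $\varphi$ be the $N(\mathbf 0,\tau^2\mathbf I_p)$ density. We have
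$$
Eq(x-\varepsilon)=(2\pi)^{-p}\int_{[-h,h]^p}e^{-\tau^2|\xi|^2/2-i\xi^Tx}d\xi ,
$$
and therefore $\sup_x|Eq_0(x-\varepsilon)-\varphi(x)|\le k^{O(1)}e^{-K/150}$.

Chernoff's bound for each coordinate, with parameter $h/(8\sqrt p)$, gives $P(|\varepsilon|>x_0)\le2pe^{-K/(128p)}$. The same bound holds under $\varphi$. Treating $|x|\le2x_0$ and its complement separately, we obtain
$$
\int|Eq_0(x-\varepsilon)-\varphi(x)|\,dx\le k^{O(1)}e^{-K/(150p)}.
$$
In particular $\int q_0$ is this close to one. Let $\varepsilon'$ have density $q_0/\int q_0$, and choose $C$ so that $K/(150p)\ge2Ak$. ∎

### S4 Proof of Theorem 1

Put $L=(1-\alpha)\pi^2m/2<5m$. It suffices to transform one count with Hellinger error at most $e^{-L}$, uniformly in $\lambda\ge m$.

*Step 1: approximating a gamma density.* Let $\delta=\alpha/4$. Apply Lemma 9 with $(1-\delta)m$ and $\alpha/4$ in place of $m$ and $\alpha$. For some $c>0$, this gives $|g_s|\le e^{-3cm}$ and an error at most $e^{-L-3cm}$ for Poisson means at least $(1-\delta)m$.

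Take $r=\lceil\rho m\rceil$, with $\rho\in(0,1/10)$ so small that $r(60/\delta)^r\le e^{cm}$ for large $m$. With $s'=(s-\delta)/(1-\delta)$, the density of $\Gamma_r/\lambda$ factors as
$$
\gamma_\lambda(s)=rs^{r-1}\delta^{-r}\cdot\frac{(\delta\lambda)^re^{-\delta\lambda}}{r!}\cdot e^{-s'(1-\delta)\lambda}.
$$
For $1\le s\le30$ define
$$
G_s(k)=rs^{r-1}\delta^{-r}\,P\{\mathrm{Bin}(k,\delta)=r\}\,g_{s'}(k-r),
$$
with $G_s(k)=0$ for $k<r$. Thinning splits $N$ into independent counts with means $\delta\lambda$ and $(1-\delta)\lambda$. Also, $P(W=r)\le2^rE2^{-W}$ for any count $W$. These two facts give
$$
|G_s(k)|\le e^{-2cm-\delta k/2},\qquad|E_\lambda G_s(N)-\gamma_\lambda(s)|\le e^{-L-2cm-\delta\lambda/2}\quad(\lambda\ge m). \tag{10}
$$

*Step 2: the kernel.* Let $\kappa=\min(c/320,\delta\rho/40)$. Let $\varphi$ be the $N\{0,1/(\kappa^2m)\}$ density and $\varphi_s(x)=\varphi(x+\log s)$. Our intermediate target is
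$$
f_\lambda(x)=\int_0^\infty\varphi_s(x)\gamma_\lambda(s)\,ds ,
$$
the density of $\log\lambda-\log\Gamma_r$ plus an independent variable with density $\varphi$. With $S$ as in (4), let $K_0(k,x)=E\{\varphi_S(x)\mid N=k\}$. Then
$$
E_\lambda K_0(N,\cdot)=f_\lambda-\int_1^\infty(\varphi_s-\varphi_1)\gamma_\lambda(s)\,ds. \tag{11}
$$
Let $I=[-10/\kappa,10/\kappa]$, and let $\bar\varphi_s$ be $\varphi_s$ conditioned on $I$. For $1\le s\le30$, the Gaussian tail bound gives $\|\bar\varphi_s-\varphi_s\|_1\le4e^{-18m}$. Define
$$
K(k,x)=K_0(k,x)+\int_1^{30}\{\bar\varphi_s(x)-\bar\varphi_1(x)\}G_s(k)\,ds. \tag{12}
$$
This integrates to one in $x$.

*Step 3: positivity.* For $x\in I$ and real $y$,
$$
|\log\{\varphi(x+y)/\varphi(x)\}|\le\kappa^2m(10|y|/\kappa+y^2/2)\le10\kappa me^{|y|}.
$$
Hence $|\bar\varphi_s-\bar\varphi_1|\le2e^{300\kappa m}\varphi1_I$ for $1\le s\le30$.

By Markov's inequality, $P\{r/(2k+2r)\le S\le1\mid N=k\}\ge1/2$. For large $m$ we also have $P\{r/(2\lambda)\le\Gamma_r/\lambda\le1\}\ge1/2$. Therefore, on $I$,
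$$
K_0(k,\cdot)\ge\tfrac12e^{-20\kappa(m+k/\rho)}\varphi,\qquad f_\lambda\ge\tfrac12e^{-20\kappa\lambda/\rho}\varphi. \tag{13}
$$
By (10), (13) and the choice of $\kappa$, the integral in (12) has modulus at most $120e^{-cm}K_0(k,x)$ for all $k$ and $x$. So $K$ is a Markov kernel for large $m$.

*Step 4: accuracy.* By (11) and (12), $E_\lambda K(N,\cdot)-f_\lambda=u+v$, where
$$
u=\int_1^{30}(\bar\varphi_s-\bar\varphi_1)\{E_\lambda G_s(N)-\gamma_\lambda(s)\}\,ds
$$
and
$$
\|v\|_1\le8e^{-18m}+2P(\Gamma_r>30m)\le8e^{-18m}+2^{r+1}e^{-15m}\le e^{-14m}.
$$
By (10) and (13), $|u|\le120e^{-L-cm}f_\lambda$. We use $(\sqrt a-\sqrt b)^2\le\min\{|a-b|,(a-b)^2/b\}$, distinguishing the points where $|v|\le|u|$ from the others. This gives
$$
d_H^2\{E_\lambda K(N,\cdot),f_\lambda\}\le4\int u^2/f_\lambda+2\|v\|_1=o(e^{-2L}).
$$

*Step 5: Gaussian noise.* The cumulant function of $-\log\Gamma_r$ is $\log\Gamma(r-w)-\log\Gamma(r)$. On $|w|<r/2$ its second derivative $\sum_{j\ge0}(r-w+j)^{-2}$ has modulus at most $6/r$. Apply Lemma 10 with $k=r$ and $A=14/\rho$, and add the resulting $\varepsilon'$ to the output of $K$. The additional Hellinger error is at most $\sqrt2\,e^{-7m}=o(e^{-L})$. The target is now Normal with mean $\log\lambda$ and a known variance at most $C/m$. A further independent Normal variable makes the variance exactly $C/m$. ∎

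### S5 Proofs of Theorem 2 and Corollary 3

Increasing $m$ can only decrease $\Delta_n$, so we may take $m=(1-\alpha)(\log n)/\pi^2$. Put $L=(1-\alpha/2)(\log n)/2$, and fix $\rho\in(1,2)$ with $\rho(1-\alpha)<1-\alpha/2$. Lemma 8 then applies with this $L$ and with $\rho m$ in place of $m$. Write the bound in its conclusion as $n^{-3b}$, where $b=b(\alpha)>0$. Fix $\xi$ with $n^{-b}\le|\xi|\le1$.

*Step 1: $\lambda^{i\xi}$ cannot be approximated.* We claim that, for large $n$, no $g$ satisfies both
$$
|g|\le n^b\qquad\text{and}\qquad|E_\lambda g(N)-\lambda^{i\xi}|\le e^{-L}\ \text{ for all }\lambda\ge m. \tag{14}
$$
Suppose one does. Put $\phi(\lambda)=n^{-b}E_\lambda g(N)$ and $h(\lambda)=\{\phi(\lambda)-\rho^{i\xi}\phi(\lambda/\rho)\}/2$. By thinning, $h$ is the Poisson expectation of a function bounded by one. By (14), $|h|\le e^{-L}$ on $[\rho m,\infty)$. Lemma 8 gives $|h|\le n^{-3b}$ on $[0,\infty)$.

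At $\lambda=0$ this says $|1-\rho^{i\xi}||\phi(0)|\le2n^{-3b}$, so $\phi(0)=O(n^{-2b})$. It also gives $|\phi(\lambda)|\le|\phi(\lambda/\rho)|+2n^{-3b}$. Iterating $O(\log n)$ times from $\lambda=m$, until the argument is below $n^{-2b}$, and using $|\phi'|\le2$, we get $\phi(m)=O(n^{-2b})$. But (14) implies $|\phi(m)|\ge n^{-b}/2$, a contradiction.

*Step 2: a least favorable prior.* The set $\{g:|g|\le n^b\}$ is compact under pointwise convergence, and $g\mapsto E_\lambda g(N)$ is continuous on it. So (14) is already infeasible when $\lambda$ is restricted to some finite set $F\subset[m,\infty)$. In other words, $(\lambda^{i\xi})_{\lambda\in F}$ lies outside the compact convex set
$$
\{(E_\lambda g(N)+e_\lambda)_{\lambda\in F}:\ |g|\le n^b,\ |e_\lambda|\le e^{-L}\}.
$$
Separate the two by a linear functional, and write its normalized coefficients as $\nu(\lambda)\omega(\lambda)$, where $\nu$ is a probability on $F$ and $|\omega|=1$. After a rotation, $\vartheta=\sum_\lambda\nu(\lambda)\omega(\lambda)\lambda^{i\xi}$ is real and
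$$
\vartheta>e^{-L}+n^b\sum_{k\ge0}\Big|\sum_{\lambda\in F}\nu(\lambda)\omega(\lambda)P_\lambda(N=k)\Big|. \tag{15}
$$

*Step 3: a test.* Let $\mathcal T$ be a residue class modulo $\ell+1$ in $\{\ell+1,\dots,n\}$. Draw $\lambda_t$ independently from $\nu$ for $t\in\mathcal T$, and put $\lambda_t=m$ for all other $t$. For $t\in\mathcal T$ we then have $a(B)\log\lambda_t=\log\lambda_t+a_*$, where $a_*=(a_1+\dots+a_\ell)\log m$. Consider
$$
T=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\omega(\lambda_t)e^{i\xi(W_t-a_*)} .
$$

First let $W$ be the output of the transformation. Given the data and $W$, the $\lambda_t$s are independent, and the law of $\lambda_t$ is its posterior given $M_t$. The sum over $k$ in (15) equals $E|E\{\omega(\lambda_t)\mid M_t\}|$. Hence
$$
E|T|\le|\mathcal T|^{-1/2}+\vartheta n^{-b}.
$$

Next let $W$ be given by (3), with $\varepsilon$ independent of the $\lambda_t$s. Conditioning on $\varepsilon$ gives
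$$
E|T-\vartheta A|\le|\mathcal T|^{-1/2},\qquad A=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}e^{i\xi\varepsilon_t}.
$$

The two joint laws of $(\lambda,W)$ are within $\Delta_n$ in total variation. Comparing the two expectations of $\min(|T|/\vartheta,1)$, and using $1/\vartheta\le e^L=n^{1/2-\alpha/4}$, we obtain
$$
E|A|\le\Delta_n+n^{-b}+2e^L|\mathcal T|^{-1/2}=\Delta_n+o(1).
$$

Averaging over the residue classes gives $(n-\ell)^{-1}\sum_tE\cos(\xi\varepsilon_t)\le\Delta_n+o(1)$, uniformly in $n^{-b}\le|\xi|\le1$. The centered Normal law with variance $n^{-b}$ gives this range probability $1-o(1)$. Integrating over $\xi$ with respect to it yields
$$
\frac1{n-\ell}\sum_tE\exp(-n^{-b}\varepsilon_t^2/2)\le\Delta_n+o(1).
$$
Theorem 2 follows with $c=b/4$. ∎

For Corollary 3, let $\lambda_0=\sum_j\int\Lambda_j$ and fix an event $A$. Given the total count $N$, the law of the patterns does not depend on $s$. Hence $h(\lambda)=Q_{\lambda/\lambda_0}(A)-Q_1(A)$ equals $E_\lambda g(N)$ for some $|g|\le1$. It satisfies the hypothesis of Lemma 8, so $|Q_0(A)-Q_1(A)|=|h(0)|\le e^{-cm}$. ∎

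### S6 Proof of Theorem 4

Define $\hat f$ by (5) for any configuration in $R\times(0,\infty)$ with finitely many points below each height. We call $s=e^{\hat f(u)}$ the *fitted graph*. The fit has two properties.

- **Equivariance.** For $a\in\mathcal B$, the map $(u,s)\mapsto(u,se^{a(u)})$ changes $\hat f$ into $\hat f+a$.
- **Locality.** If $\hat f$ exists, it is unchanged by adding or deleting points strictly above the fitted graph. Indeed, $\rho_k$ is unchanged near $\hat f$. By convexity, a competitor with a smaller value, or with an equal value and lexicographically smaller coefficients, would produce such competitors arbitrarily close to $\hat f$.

**Lemma 11.** *Let $\Pi$ be a Poisson process on $R\times(0,\infty)$ with intensity $ke^{y(u)}$, where $\|y\|_\infty\le b$. Then $\hat f$ exists almost surely, and for a constant $C$ depending only on $\mathcal B$,*
$$
P\{\max_ue^{\hat f(u)}\ge C(1+b)^De^b\}\le C(1+b)^De^{-k}.
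$$

*Proof.* Almost surely every open subset of $R$ contains infinitely many $u_i$s. If $f$ is positive somewhere, then $\rho_k(vf)/v\to\infty$ as $v\to\infty$. If $f\le0$ and $f\neq0$, then $\rho_k(vf)/v\ge-k\int f>0$. The convex function $\rho_k$ therefore has compact level sets, and $\hat f$ exists.

At most $k$ points lie strictly below the fitted graph, since otherwise subtracting a small constant from $\hat f$ would decrease $\rho_k$.

The sum $\sum_i(-b-\log s_i)_+$ consists of a Poisson number, with mean at most $k$, of standard exponential variables. By Chernoff's bound with parameter $1/2$, it is at most $4k$ except with probability $e^{-k}$. Outside that event, $-k\int\hat f\le\rho_k(\hat f)\le\rho_k(-b)\le k(b+4)$.

Suppose in addition that $H=\max\hat f\in[b+j,b+j+1)$ for an integer $j\ge1$. The nonnegative function $H-\hat f\in\mathcal B$ has integral at most $6(j+b)$. By equivalence of norms on $\mathcal B$, its Lipschitz constant is $O(j+b)$. So there is a nonrandom partition of $R$ into at most $C_1(j+b)^D$ congruent cells, on each of which $\hat f$ varies by at most one.

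On one cell $A$ we have $\hat f\ge b+j-1$, so $A\times(0,e^{b+j-1})$ contains at most $k$ points. For each fixed cell, this count is Poisson with mean at least $kx_j$, where
$$
x_j=\frac{e^{j-1}}{C_1(j+b)^D}.
$$
Put $j_0=\lceil\log\{C_2(1+b)^D\}\rceil$. For $i\ge0$ we have $j_0+i+b\le(1+i)(1+b)(\log C_2+D+1)$. Hence a large constant $C_2$ makes $x_{j_0+i}\ge4(1+i)$ for all $i\ge0$.

For $x\ge4$, a Poisson count with mean $kx$ is at most $k$ with probability at most $2^ke^{-kx/2}\le e^{-kx/4}$. Summing over cells and over $i$,
$$
P(H\ge b+j_0)\le e^{-k}+\sum_{i\ge0}C_1(j_0+i+b)^De^{-k(1+i)}\le C(1+b)^De^{-k}.\qquad∎
$$

To prove the theorem, condition on the $Y_t$s. Extend the marked pattern $X_t$ to a Poisson process $\Pi_t$ on $R\times(0,\infty)$ with intensity $\Lambda_t(u)$, by adding independent points with $s>1$. Apply the equivariance map with $a=\mu_t-\log k$. The image $\Pi_t^\circ$ has intensity $ke^{Y_t(u)}$.

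Define $\varepsilon_t=-\hat f(\Pi_t^\circ)$. Then (i) holds, and
$$
\log k-\hat f(\Pi_t)=\mu_t+\varepsilon_t .
$$
If $\|Y_t\|_\infty\le b$, Lemma 11 and the condition on $\mu_t$ give $e^{\hat f(\Pi_t)}<1$ on $R$, except with probability $C(1+b)^De^{-k}$. The added points then lie strictly above the fitted graph, and locality gives $Z_t=\log k-\hat f(\Pi_t)$. A union bound proves (ii).

For $\Pi_t^\circ$ and fixed $f$, the variable $\rho_k(f)/k$ has mean $\int(e^{Y_t+f}-f)$ and variance $O(1/k)$. This mean is strictly convex and coercive in $f$. Pointwise convergence in probability of convex functions is uniform on compact sets (Pollard, 1991), so the minimizers converge. This proves (iii). ∎

### S7 Proof of Theorem 5

It suffices to treat one day. Take $k=m/C$, where $C$ is the constant of Theorem 4. Let $\mathcal S$ be the set of points on or below the fitted graph, and put
$$
\mathbf V=\sum_{(u,s)\in\mathcal S}\boldsymbol\beta(u)-k\int_R\boldsymbol\beta .
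$$
The equivariance map leaves $\mathbf V$ unchanged. For $a\in\mathcal B$, let $P_a$ be the law of the Poisson process on $R\times(0,\infty)$ with intensity $ke^{a(u)}$.

Apply the preceding proof with $Y_t=0$ and $b=0$. It shows that the law of $(Z_t-\log\Lambda_t,\mathbf V)$, with $Z_t$ and $\mathbf V$ computed from the data, is within $Ce^{-k}$ of the $P_0$-law of $(-\hat f,\mathbf V)$. We will apply Lemma 10 conditionally on the observed $\mathbf V$.

*Step 1: the conditional law of the noise.* The optimality condition for (5) says that $k\int\boldsymbol\beta$ equals the sum of $\boldsymbol\beta(u_i)$ over the points strictly below the graph, plus a sum with weights in $[0,1]$ over the points on it. Almost surely no $p+1$ points satisfy $\log s_i=f(u_i)$ for a single $f\in\mathcal B$. Hence $|\mathbf V|\le p\max_u|\boldsymbol\beta(u)|$.

By locality, a finite subset $x$ of the process equals $\mathcal S$ exactly when $\hat f(x)$ exists, $x$ lies on or below its own fitted graph, and all other points lie strictly above that graph. By the Mecke formula, under $P_a$ the set $\mathcal S$ therefore has density
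$$
\frac1{(\#x)!}\exp\Big\{-k\int_Re^{a+\hat f(x)}\Big\}\prod_{(u,s)\in x}ke^{a(u)}
$$
on a set of configurations that does not depend on $a$. Put
$$
U_0(f)=\int_R(e^f-1-f),\qquad U(f,\mathbf v)=kU_0(f)-\mathbf f^T\mathbf v .
$$
The likelihood ratio of $P_a$ to $P_0$ for $\mathcal S$ is then $\exp\{U(\hat f,\mathbf V)-U(\hat f+a,\mathbf V)\}$.

By equivariance, the $P_a$-law of $(\hat f+a,\mathbf V)$ is the $P_0$-law of $(\hat f,\mathbf V)$. Thus, for $F\ge0$,
$$
E_0\big[F(\hat f,\mathbf V)e^{U(\hat f,\mathbf V)}\big]=E_a\big[F(\hat f+a,\mathbf V)e^{U(\hat f+a,\mathbf V)}\big]=E_0\big[F(\hat f+a,\mathbf V)e^{U(\hat f,\mathbf V)}\big].
$$
So the $P_0$-law of $(\hat f,\mathbf V)$, weighted by $e^U$, is a locally finite measure that is invariant under translations of $f$. It is therefore the product of Lebesgue measure and a measure in $\mathbf v$. Consequently, given $\mathbf V=\mathbf v$, the fit $\hat f$ has density $e^{-U(f,\mathbf v)}/\mathcal Z(\mathbf v)$, where
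$$
\mathcal Z(\mathbf w)=\int_{\mathbb R^p}\exp\{\mathbf w^T\mathbf f-kU_0(f)\}\,d\mathbf f .
$$

*Step 2: its cumulant function.* The function $U_0$ is convex, with a nondegenerate minimum at zero, so $U_0(f)\ge c_0\min(|\mathbf f|^2,|\mathbf f|)$ for some $c_0>0$. For $x=\mathbf x^T\boldsymbol\beta$ with small complex $\mathbf x$,
$$
U_0(f+x)=U_0(x)+\nabla U_0(x)^T\mathbf f+\int_Re^x(e^f-1-f),
$$
and the last term has real part at least $U_0(f)/2$.

It follows that, when $\mathbf w/k$ and $\mathbf x$ are small, the integral for $\mathcal Z(\mathbf w)$ with $f$ replaced by $f+x$ converges and is analytic in $\mathbf x$. It equals $\mathcal Z(\mathbf w)$ for real $\mathbf x$, and hence for all small complex $\mathbf x$.

For $\delta$ small and $|\mathbf w|<2\delta k$, the inverse function theorem gives a small solution $\mathbf x$ of $\nabla U_0(x)=\mathbf w/k$, analytic in $\mathbf w$. With this choice and the substitution $f=y/\sqrt k$,
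$$
k^{p/2}\mathcal Z(\mathbf w)=e^{\mathbf w^T\mathbf x-kU_0(x)}\int_{\mathbb R^p}\exp\Big\{-k\int_Re^x\big(e^{y/\sqrt k}-1-y/\sqrt k\big)\Big\}d\mathbf y .
$$
The integrand is dominated by $\exp\{-c_0\min(|\mathbf y|^2,|\mathbf y|)/2\}$. As $k\to\infty$ and $\mathbf x\to0$, the integral therefore tends to $J=\int\exp(-\frac12\int_Ry^2)\,d\mathbf y>0$. For $\delta$ small and $k$ large, it stays within $J/2$ of $J$.

Hence $\psi(\mathbf w)=\log\{k^{p/2}\mathcal Z(\mathbf w)\}$ has an analytic branch on $|\mathbf w|<2\delta k$, where it is $O(k)$. Cauchy's estimates give $\|\nabla^2\psi\|=O(1/k)$ on $|\mathbf w|<3\delta k/2$.

Given $\mathbf V=\mathbf v$, the cumulant function of $-\hat f$ is $\psi(\mathbf v-\mathbf w)-\psi(\mathbf v)$. Since $\mathbf V$ is bounded, Lemma 10 applies with constants that do not depend on $\mathbf v$. The density of $\varepsilon'$ constructed there is measurable in $\mathbf v$.

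Draw $\varepsilon'$ according to the observed $\mathbf V$, taking $\varepsilon'=0$ if the fit does not exist, and add it to the coefficient vector of (6). The total error is at most $Ce^{-k}+e^{-Ak}\le e^{-cm}$ for large $m$. ∎

### S8 Proof of Theorem 6

(i) Put $b=(1+\alpha/2)\sigma\sqrt{2\log n}$. The Borell–TIS inequality (Adler and Taylor, 2007, Theorem 2.1.1) and a union bound give
$$
P\big(\max_{t\le n}\|Y_t\|_\infty>b\big)\le2n\exp\{-(b-E\|Y_1\|_\infty)^2/(2\sigma^2)\}\to0 .
$$
Moreover $m_ne^{-b}$ eventually exceeds every power of $\log n$. The two claims now follow from Theorem 4(ii) and from Theorem 5 applied conditionally on the $Y_t$s.

(ii) The counts are sufficient. When $\mu_t\equiv\mu$ they have probabilities
$$
p_\mu(k)=\int P_{e^z}(N=k)\,\varphi(z-\mu)\,dz,
$$
where $\varphi$ is the $N(0,\sigma^2)$ density. For $z\le-1\le z'\le0$ we have $P_{e^z}(N=k)\le e\,P_{e^{z'}}(N=k)$. Also $\int_{-\infty}^{-1}\varphi(z-\mu)\,dz\le C\int_{-1}^0\varphi(z-\mu)\,dz$. So the range $z\ge-1$ accounts for at least a fixed fraction of $p_\mu(k)$.

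On that range $\varphi(z-\mu)\le Ce^{\mu/\sigma^2}\varphi(z-\mu-1)$. Hence $p_\mu\le Ce^{\mu/\sigma^2}p_{\mu+1}$, and the laws $P_0$ and $P_1$ of one day's output under the two means satisfy
$$
P_0\le Ce^{\mu/\sigma^2}P_1. \tag{16}
$$

Let $x=(1-\alpha/2)\sigma\sqrt{2\log n}$ and $A=(-\infty,\mu-x)$. Let $q_i$ be the probability of $A$ under $N(\mu+i,\sigma^2+\tau_n^2)$, for $i=0,1$. Then $nq_i\to\infty$ and $q_0/q_1=\exp[\{1+o(1)\}x/\sigma^2]$.

If both total variation errors tended to zero, then under mean $\mu+i$ the number of outputs in $A$ would be $\{1+o_P(1)\}nq_i$. This number is binomial with parameters $n$ and $P_i(A)$, so $P_i(A)/q_i\to1$. This contradicts (16), because $x/\mu$ is a constant greater than one. ∎
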